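# A Short Analysis of the (1+1) Evolution Strategy with the 1/5-Rule on Sphere in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jägersküpper (2002) determined the expected runtime of the (1+1) evolution strategy on the Sphere function in $\mathbb R^n$, for Gauss-mutations whose scaling factor is doubled or halved every $n$ steps according to the 1/5-rule. If the initial scaling factor has order $1/n$ times the initial distance from the optimum, then reducing this distance by a factor $2^t$ takes $\Theta(tn)$ expected steps, for $t$ polynomial in $n$.

A short, self-contained proof of this theorem is presented. Like the original, it is asymptotic in $n$, but it covers every $t\ge1$. The lower bound holds for $n\ge 3$ and any adaptation of isotropic mutations, and it follows from Newton's shell theorem. The upper bound rests on the observation that successful steps with a very small gain are rare, whatever the scaling factor is.

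## 1 Introduction

Evolution strategies adjust the length of their mutations while they optimize. The best-known mechanism for this is the 1/5-rule of Rechenberg (1973), and the basic test case is $\mathrm{Sphere}(x)=|x|^2$, where $|x|$ is the Euclidean norm of $x\in\mathbb R^n$. On this function the (1+1) evolution strategy ((1+1) ES) works as follows.

**Initialization.** Set the current search point $c$ to a given point $a\ne0$.

**Evolution loop.**

1. Draw a mutation vector $m\in\mathbb R^n$.
2. If $|c+m|\le|c|$, replace $c$ by $c+m$.

One pass through the loop is a *step*. It is a *success* if $c$ is replaced and a *failure* otherwise. Its *gain* is the amount by which $|c|$ decreases. For $t>0$, the *runtime* $T$ is the number of steps until $|c|\le 2^{-t}|a|$ holds for the first time.

**Definition 1.** A mutation $m$ is *isotropic* if, conditional on the past and on $|m|$, it is uniformly distributed on the sphere of radius $|m|$ about the origin. A *Gauss-mutation* with scaling factor $s>0$ is $m=sz$, where $z$ is a standard normal vector independent of the past.

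Gauss-mutations are isotropic because the density of $z$ depends only on $|z|$.

**Definition 2.** Under the *1/5-rule*, the run is divided into *phases* of $n$ steps. The scaling factor is $s_1$ in the first phase and is constant within each phase. It is halved after a phase with fewer than $n/5$ successes and doubled after any other phase.

The main theorem of Jägersküpper (2002, Theorem 3) states that, for Gauss-mutations and this rule, $\mathsf E[T]=\Theta(tn)$ as $n\to\infty$, provided that $|a|/s_1=\Theta(n)$ and $t\in\mathrm{poly}(n)$. The proof computes the areas of spherical caps and from them the density of a mutation's gain. It obtains the lower bound from a variant of Wald's equation, and the upper bound from a case analysis of the possible sequences of doublings and halvings. This work was developed further in Jägersküpper (2003, 2007a). Lower bounds that fail only with exponentially small probability appear in Jägersküpper (2007b).

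Later analyses concern a different rule, which changes $s$ after every step. Akimoto, Auger, and Glasmachers (2018) prove the corresponding bound on Sphere for all $n\ge2$. They use a drift theorem for truncated processes and a potential that treats small, suitable, and large scaling factors separately. Their lower bound comes from a comparison with exact line search. He (2026) treats smooth functions, also by means of three regimes.

The proof given here needs no cap areas, no drift theorem, and no division of the scaling factors into regimes. In particular, we never have to show that long mutations are unlikely to succeed. Instead we show that, with high probability, a phase satisfies two implications:

- If $s$ is doubled, the phase has gained at least $ns/200$.
- If $s$ is halved, the remaining distance is at most $ns$.

These implications make an explicit function of $|c|$ and $s$ drop by half.

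Several of the ideas have precedents. Such a pair of implications is the standard basis for analyzing direct search, where sufficient decrease is built into the acceptance test; see Vicente (2013), Konečný and Richtárik (2014), and Gratton, Royer, Vicente, and Zhang (2015). Adding a step-size term to the objective is also standard there and in related methods, for instance in Paquette and Scheinberg (2018). Progress of an evolution strategy is derived from its success probability, by other means, in Glasmachers (2017) and He (2026, Lemma 4). Finally, $|x|^{2-n}$ is the classical tool for proving that Brownian motion is transient, although we know of no earlier use of it for the present lower bound.

Section 2 contains the one fact needed for the lower bound. Section 3 examines a single step with a Gauss-mutation, and Section 4 a single phase. The runtime bounds follow in Section 5. Throughout, "$n$ is large" means that $n$ exceeds an absolute constant. No attempt is made to optimize this or any other constant.

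**Definition 3.** An event occurs *with overwhelming probability* (w. o. p.) if its complement has probability $\exp(-\Omega(n^\varepsilon))$ for some constant $\varepsilon>0$.

## 2 Isotropic mutations and the Newtonian potential

The following is a form of Newton's shell theorem. We include the usual proof and read $0^{2-n}$ as $\infty$.

**Lemma 1.** *If $n\ge3$, $c\in\mathbb R^n$, and $m$ is isotropic, then $\mathsf E\big[|c+m|^{2-n}\big]\le|c|^{2-n}$.*

*Proof.* For $\varepsilon>0$, the smooth function $h(x)=(|x|^2+\varepsilon)^{(2-n)/2}$ has Laplacian
$$\Delta h(x)=-n(n-2)\,\varepsilon\,(|x|^2+\varepsilon)^{-(n+2)/2}\le0 .$$
By the divergence theorem, the average of $h$ over a sphere centered at $c$ is therefore non-increasing in the radius. Conditioning on $|m|$ gives $\mathsf E[h(c+m)]\le h(c)\le|c|^{2-n}$. Now let $\varepsilon\downarrow0$ and use monotone convergence. □

## 3 Gain and success probability in one step

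Consider a step with a Gauss-mutation and scaling factor $s$. Call it a *narrow success* if it succeeds with a gain below $s/10$. Call it a *short failure* if it fails although $ns\le|c|$.

**Lemma 2.** *Let $n$ be large. For all $c\ne0$ and $s>0$, a narrow success has probability at most $0.1$, and a short failure has probability at most $0.75$.*

*Proof.* Put
$$d=|c|,\qquad \xi=-\frac{\langle c,z\rangle}{d},\qquad R=\frac{|z|^2}{n},\qquad Y=\frac{\xi}{R},\qquad \theta=\frac{ns}{2d}.$$
Expanding the square gives
$$d^2-|c+sz|^2=2sd\,R\,(Y-\theta).$$
Hence the step succeeds if and only if $Y\ge\theta$. In that case $d+|c+sz|\le2d$, so the gain is at least $sR(Y-\theta)$.

By rotation invariance, the law of $(\xi,R)$ depends only on $n$. The variable $\xi$ is standard normal, so its density is below $0.4$. As $n\to\infty$, we have $R\to1$ in probability by the law of large numbers, and thus $Y-\xi=\xi(1/R-1)\to0$ in probability. For large $n$, the event
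$$G=\{R\ge1/2\ \text{ and }\ |Y-\xi|\le0.01\}$$
therefore has probability at least $0.99$.

On $G$, a narrow success implies $0\le Y-\theta<0.2$, and hence $\xi\in[\theta-0.01,\ \theta+0.21]$. So its probability is at most $0.4\cdot0.22+0.01<0.1$.

On $G$, a short failure implies $Y<\theta\le1/2$, and hence $\xi<0.51$. So its probability is at most $0.5+0.4\cdot0.51+0.01<0.75$. □

With Gauss-mutations, $c$ almost surely never equals $0$, so the lemma applies to every step of the run.

## 4 The effect of one phase

Call a phase *regular* if it contains fewer than $0.15n$ narrow successes and fewer than $0.8n$ short failures. Let $d=|c|$ and $u=ns$ denote the values at the beginning of a phase. Primes mark the values at the beginning of the next phase. We always have $d'\le d$ and $u'\in\{u/2,\,2u\}$.

**Lemma 3.** *Let $n$ be large. Conditional on the past, a phase is regular with probability at least $1-2e^{-n/200}$. In a regular phase,*

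*(a) if $u'=2u$, then $d'\le d-u/200$;*

*(b) if $u'=u/2$, then $d'\le u$.*

*Proof.* Suppose each of $n$ steps has some property with probability at most $p$, conditional on all earlier steps. Then the number of steps with that property is stochastically dominated by a binomial variable with parameters $n$ and $p$. By the inequality of Hoeffding (1963), this number reaches $(p+\delta)n$ with probability at most $e^{-2\delta^2n}$. Taking $\delta=0.05$ and the two bounds of Lemma 2 proves the first claim.

(a) There are at least $0.2n$ successes, so at least $0.05n$ of them are not narrow. Together these gain at least $0.05n\cdot s/10=u/200$.

(b) There are more than $0.8n$ failures, so one of them is not short. At that step $|c|<u$, and $|c|$ never increases. □

Now define
$$\Phi=200d+u\qquad\text{and}\qquad V=\Phi^{601}/u .$$
The purpose of $V$ is as follows. In a regular phase, a doubling does not raise $\Phi$, so it halves $V$ through the denominator. A halving lowers $\Phi$ by a constant factor, and the exponent makes this outweigh the loss in the denominator. Moreover, $V$ controls the distance: since $\Phi\ge u$ and $\Phi\ge d$,
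$$V\ge d^{600}.\tag{1}$$

**Lemma 4.** *Let $n$ be large. In a regular phase, $V'\le V/2$. Conditional on the past, every phase satisfies $\mathsf E[V']\le\frac34V$.*

*Proof.* Suppose the phase is regular. If $u'=2u$, then Lemma 3(a) gives $\Phi'\le(200d-u)+2u=\Phi$, so $V'\le V/2$.

If $u'=u/2$, then Lemma 3(b) gives $200d'+u\le201u$. Consequently,
$$\Phi'=(200d'+u)-\frac u2\le\Big(1-\frac1{402}\Big)(200d'+u)\le\Big(1-\frac1{402}\Big)\Phi ,$$
and $V'\le2e^{-601/402}\,V\le V/2$.

In every phase, regular or not, $\Phi'\le2\Phi$ and $u'\ge u/2$, so $V'\le2^{602}V$. For large $n$ it follows that
$$\mathsf E[V']\le\Big(\frac12+2^{602}\cdot2e^{-n/200}\Big)V\le\frac34V.\qquad\square$$

## 5 Multiple steps and expected runtime

Both runtime bounds now follow from Markov's inequality.

**Theorem 1.** *Let $n\ge3$ and $t>0$. Let the (1+1) ES minimize Sphere using isotropic mutations, adapted in any way. Then*
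$$\mathsf P\{T\le x\}\le2^{\,x-(n-2)t}\quad\text{for all }x\ge0,\qquad\text{and}\qquad\mathsf E[T]\ge(n-2)t-2 .$$

*Proof.* Let $c_k$ be the search point after $k$ steps, and let $m$ be the next mutation. Since $c_{k+1}$ is either $c_k$ or $c_k+m$,
$$|c_{k+1}|^{2-n}\le|c_k|^{2-n}+|c_k+m|^{2-n}.$$
Lemma 1 and induction give $\mathsf E\big[|c_k|^{2-n}\big]\le2^k|a|^{2-n}$.

Put $\tau=(n-2)t$. The event $T\le k$ means that $|c_k|^{2-n}\ge2^\tau|a|^{2-n}$, so it has probability at most $2^{k-\tau}$. Taking $k=\lfloor x\rfloor$ proves the first claim. The second follows from
$$\mathsf E[T]\ge\int_0^\tau(1-2^{x-\tau})\,dx\ge\tau-\frac1{\ln2}.\qquad\square$$

From now on, $d_i$, $u_i$, and $V_i$ denote the values at the beginning of the $i$-th phase.

**Theorem 2.** *Let $n$ be large and $t\ge1$. Let the (1+1) ES minimize Sphere using Gauss-mutations and the 1/5-rule, from any $a\neq 0$ and $s_1>0$. Put $\rho=ns_1/|a|$ and*
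$$K=600t+\log_2\frac{(200+\rho)^{601}}{\rho}=O(t+|\log\rho|).$$
*Then*
$$\mathsf E[T]\le(3K+5)\,n\qquad\text{and}\qquad\mathsf P\{T>\lceil K\rceil n\}\le2\lceil K\rceil e^{-n/200}.$$

*Proof.* Multiplying $a$ and $s_1$ by the same positive factor does not change $T$, so assume $|a|=1$. Then $2^K=2^{600t}V_1$.

If $T>kn$, then $d_{k+1}>2^{-t}$, and (1) gives $V_{k+1}>2^{-600t}$. By Lemma 4, $\mathsf E[V_{k+1}]\le(3/4)^kV_1$. Hence
$$\mathsf P\{T>kn\}\le2^K(3/4)^k .$$
Since $(3/4)^3<1/2$, this is at most $(3/4)^j$ for $k=\lceil3K\rceil+j$. Therefore
$$\mathsf E[T]\le n\sum_{k\ge0}\mathsf P\{T>kn\}\le n\,(\lceil3K\rceil+4).$$

If the first $k=\lceil K\rceil$ phases are all regular, then $V_{k+1}\le2^{-k}V_1\le2^{-600t}$, so $T\le kn$. Lemma 3 and a union bound give the second claim. □

Together, the two bounds yield Jägersküpper's theorem, without its restriction that $t$ be polynomial.

**Theorem 3.** *Let the (1+1) ES minimize Sphere in $\mathbb R^n$ using Gauss-mutations and the 1/5-rule, and let $|a|/s_1=\Theta(n)$. Then, as $n\to\infty$, the expected number of steps until $|c|\le2^{-t}|a|$ is $\Theta(tn)$, uniformly in $t\ge1$. If $t\in\mathrm{poly}(n)$, the number of steps is also $\Theta(tn)$ w. o. p.*

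*Proof.* Here $\rho=\Theta(1)$, so $K=O(t)$ and Theorem 2 gives both upper bounds. Theorem 1 gives both lower bounds, the second with $x=(n-2)t/2$. □

Jägersküpper (2002, Theorem 2) also states linear convergence counted from the first reversal of the adaptation, that is, from the first two consecutive phases that change $s$ in opposite directions. We did not need this above, but the same lemmas give it for every reversal that is not exponentially late.

**Corollary 1.** *Let $n$ be large, and use Gauss-mutations and the 1/5-rule from any $a\neq0$ and $s_1>0$. Then w. o. p. the following holds for all integers $i,t\ge1$ with $i+t\le e^{n/400}$: if phases $i$ and $i+1$ form a reversal, then $d_{i+t+1}\le2^{-\Omega(t)}d_i$.*

*Proof.* By Lemma 3, w. o. p. all of the first $\lfloor e^{n/400}\rfloor$ phases are regular. Assume this. Let $u$ be the value of $ns$ in the doubling phase of the reversal. Its value in the halving phase is then $2u$, and $u\le u_{i+2}\le2u$. Lemma 3 gives
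$$d_{i+2}\le d_i-u/200\qquad\text{and}\qquad d_{i+2}\le2u .$$
It follows that $d_{i+2}\le\frac{400}{401}d_i$, that $u\le200d_i$, and that $V_{i+2}\le402^{601}u^{600}=O(d_i^{600})$. By Lemma 4 and (1),
$$d_{i+t+1}/d_i\le\min\{400/401,\ O(2^{-t/600})\}=2^{-\Omega(t)}.\qquad\square$$

The original statement does not bound $i$, but for arbitrary $s_1$ some such bound is necessary. Every step fails with probability at least $1/2$, so every phase halves $s$ with probability at least $2^{-n}$. If $s_1$ is sufficiently tiny, the first reversal therefore occurs long before $s$ is large enough for noticeable progress. Theorems 1–3 are not affected by this.
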